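# Optimal Noise Tolerance of Asymmetric Loss Functions for Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric loss functions tolerate clean-labels-dominant noise, provided that the hypothesis class contains a perfect one-hot classifier. We remove this assumption and determine the best guarantee that can replace it, for any number of classes. We first introduce an exact asymmetry ratio, which gives the tolerance threshold of a loss and a sharp risk bound for every hypothesis class. We then characterize, for every convex noise model, the smallest clean error that any learner can guarantee as a function of the best error in the class. When the margin of the clean label varies by a factor $\kappa$, the optimal multiplicative factor is $(1+\kappa)/2$, whereas completely asymmetric losses cannot improve on $\kappa$. Finally, we attain the optimal factor with a convex asymmetric loss followed by a fixed sharpening map, and we give a finite-sample version. The noise may depend on the instance and may corrupt most of the labels.

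## 1. Introduction

Large training sets contain wrong labels, and the rate of these errors usually varies between instances. Robust loss functions are an attractive remedy because they require no estimate of the individual rates.

The first such losses were symmetric (Manwani & Sastry, 2013; Ghosh et al., 2015; 2017). Zhou et al. (2021; 2023) introduced asymmetric losses and proved them noise-tolerant whenever clean labels dominate and the hypothesis class fits the clean labels perfectly. They also gave a sufficient condition and a different necessary condition for asymmetry. Further asymmetric losses and criteria were obtained by Wang et al. (2025; 2026) and Hu & Ma (2026). For classes without a perfect fit, the closest result is that of Ghosh et al. (2017, Theorem 2). If labels are flipped uniformly at instance-dependent rates of at most $\eta$, a symmetric loss inflates the clean risk by at most $(1-\frac{k\eta}{k-1})^{-1}$. Im & Grigas (2023) and Zhu et al. (2024) proved nearly matching additive bounds under instance-dependent noise. Randomized predictions are known to help under malicious noise, where they gain a factor of two for realizable binary targets (Cesa-Bianchi et al., 1999; Blanc, 2026).

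The perfect-fit assumption is a serious restriction. It fails when classes overlap or the model is too small, and a softmax network with finite weights never outputs a one-hot vector. Without it, the noise tolerance theorem of Zhou et al. gives no conclusion.

In this paper, we allow an arbitrary data distribution and an arbitrary hypothesis class. Our contributions are the following.

- We define the exact asymmetry ratio. It closes the gap between the two conditions of Zhou et al., and it turns their noise tolerance theorem into a sharp risk bound without the perfect-fit assumption.
- We characterize the minimax clean error of every convex noise model on $k$ classes by a finite-dimensional problem. For clean-labels-dominant models we evaluate the optimal factor exactly, and the whole curve up to the best error in the class.
- We attain the optimal factor with a convex asymmetric loss. This halves the worst-case excess error of the Mean Absolute Error (MAE), which no completely asymmetric loss can do.

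## 2. Preliminaries

### 2.1. Risk Minimization

Let $\mathcal D$ be any distribution on $\mathcal X\times[k]$, $k\ge2$. It is *separable* if $y$ is a function of $x$. Let $\mathcal C\subset\mathbb R^k$ be the probability simplex, with vertices $e_i$, and let $\mathcal H$ be any class of measurable maps $f:\mathcal X\to\mathcal C$. The clean risk for a loss $L$ is $R_L(f)=\mathbb E\,L(f(x),y)$. We write

$$\operatorname{err}(f)=\mathbb E[1-f(x)_y],\qquad \mathrm{OPT}=\inf_{f\in\mathcal H}\operatorname{err}(f).$$

Thus $\operatorname{err}(f)$ is the clean misclassification probability of a label drawn from $f(x)$. It equals half the MAE risk, and it is the usual 0-1 risk when $f$ is one-hot.

We denote by $\Pi$ the Euclidean projection onto $\mathcal C$, also called sparsemax (Martins & Astudillo, 2016). It has the form $\Pi(z)_i=(z_i-\tau)_+$, where $\tau$ makes the coordinates sum to one.

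### 2.2. Label Noise Model

Given $(x,y)$, the observed label $\tilde y$ has distribution $w=w(x,y)\in\mathcal C$. The noisy risk is $R^\eta_L(f)=\mathbb E\,L(f(x),\tilde y)$. A *learner* is a possibly randomized map from $n$ independent copies of $(x,\tilde y)$ to a function $\hat f:\mathcal X\to\mathcal C$.

A *noise model* $\mathcal W$ is a family of nonempty compact convex sets $W_y\subseteq\mathcal C$, similar to the noise kernels of Wu et al. (2023). The noise *obeys* $\mathcal W$ if $w(x,y)\in W_y$ always. Its dependence on $x$ is otherwise arbitrary.

Two models quantify the domination of clean labels. Noise has *clean level* $c>1$ if $w_y\ge c\,w_i$ for all $i\ne y$. For $0<h\le\bar h\le1$, the *margin model* $\mathcal N(h,\bar h)$ requires

$$w_y-w_i\ge h\quad\text{and}\quad w_i\ge\frac{1-\bar h}{k}\qquad(i\ne y).$$

The second condition is vacuous when $\bar h=1$. Equivalently,

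$$w=h\,e_y+(\bar h-h)\,v+\frac{1-\bar h}{k}\mathbf 1\quad\text{for some }v\in\mathcal C\text{ with }v_y=\max_iv_i.\tag{1}$$

The margin model contains the symmetric noise vectors $s_y(t)=t\,e_y+\frac{1-t}{k}\mathbf 1$ for $t\in[h,\bar h]$. We put

$$\kappa=\bar h/h,\qquad \rho=(1+\kappa)/2 .$$

### 2.3. Asymmetric Loss Functions

A loss is *asymmetric* on weights $w$ with a unique largest entry $w_y$ if $e_y$ is the unique minimizer of $\sum_iw_iL(u,i)$. It is *completely asymmetric* if this holds for all such weights, as it does for MAE. It is *noise-tolerant* if every minimizer of $R_L^\eta$ over $\mathcal H$ minimizes $R_L$.

Zhou et al. (2021, Theorem 4) derive noise tolerance from asymmetry under the *perfect-fit assumption* that $f(x)=e_y$ almost surely for some $f\in\mathcal H$. For $L(u,i)=\ell(u_i)$, they define

$$r(\ell)=\inf_{\substack{u_1\ge0,\ u_1+u_2\le1\\0<t\le u_2}}\frac{\ell(u_1)-\ell(u_1+t)}{\ell(u_2-t)-\ell(u_2)},\qquad r_u(\ell)=\inf_{0<t\le1}\frac{\ell(1-t)-\ell(1)}{\ell(0)-\ell(t)}.$$

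Their sufficient condition for asymmetry at clean level $c$ is $c\,r(\ell)\ge1$, and their necessary condition is $c\,r_u(\ell)\ge1$. Quotients with zero denominator are omitted from all infima.

## 3. Noise Tolerance for Arbitrary Hypothesis Classes

We first analyze the minimization of a given loss. We then determine what any learner can achieve, and finally give a loss that attains the optimal factor. All proofs are in the supplementary materials.

### 3.1. Exact Asymmetry Ratio

Call $L$ *normalized* if $0\le L\le1$, $L(e_j,i)=\mathbb I(i\ne j)$, and $L(u,i)>0$ for $u\ne e_i$. Every bounded decreasing $\ell$ with its unique minimum at $1$ gives such a loss after an affine rescaling.

**Definition 1.** The *exact asymmetry ratio* of a normalized loss is

$$r_k(L)=\inf_{y,\ u\ne e_y}\frac{L(u,y)}{\sum_{i\ne y}\big(1-L(u,i)\big)}.$$

**Theorem 1 (Noise tolerance).** *Let $L$ be normalized, and consider noise of clean level $c$.*

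*(a) Suppose $c\,r_k(L)>1$. For all $\mathcal D$ and $\mathcal H$, every $f$ with $R_L^\eta(f)\le\inf_{\mathcal H}R^\eta_L+\xi$ satisfies*

$$R_L(f)\le\frac{c+k-1}{c-1/r_k(L)}\Big(\inf_{\mathcal H}R_L+\xi\Big).$$

*The factor is the best possible for every $L$, $c$ and $k$, even when $\xi=0$.*

*(b) If $c\,r_k(L)\le1$, no finite factor is valid. If $c\,r_k(L)<1$, noise tolerance can fail even under the perfect-fit assumption.*

Under the perfect-fit assumption, part (a) with $\xi=0$ gives exact noise tolerance.

**Corollary 1.** *For a normalized loss $L(u,i)=\ell(u_i)$ with $\ell$ decreasing, $r(\ell)\le r_k(L)\le r_u(\ell)$. If $\ell$ is convex and differentiable on $[0,1]$, all three equal $\ell'(1)/\ell'(0)$.*

**Remark.** Both inequalities can be far from tight. For $\ell(t)=1-t+\sin^2(\pi t)/\pi$, we have $r(\ell)=0$ because $\ell'(1/4)=0$, while $r_k=1$ because $\ell(t)\ge1-t$. For $\ell(t)=\frac2\pi\arccos\sqrt t$, we have $r_u(\ell)=1$, while spreading a vanishing mass evenly over the wrong classes gives $r_k\le(k-1)^{-1/2}$.

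### 3.2. Tolerance Curve of a Noise Model

Theorem 1 is sharp for the minimization of $L$ over $\mathcal H$, but another procedure might do better. The following object describes the obstacle common to all procedures.

**Definition 2.** A *masking triple* for $\mathcal W$ is a random element $(J,Y,\tilde Y)$ of $[k]^3$ such that the law of $\tilde Y$ given $(J,Y)$ lies in $W_Y$, and $\tilde Y$ is independent of $J$. Its *profile* is the point

$$\big(\Pr(Y\ne J),\ 1-\max_i\Pr(Y=i)\big).$$

Let $\mathcal P$ be the convex hull of all profiles. The *tolerance curve* of $\mathcal W$ is

$$\Psi(\varepsilon)=\max\{q:(p,q)\in\mathcal P,\ p\le\varepsilon\}.$$

The set $\mathcal P$ is compact and contains $(0,0)$, so $\Psi$ is nonnegative, concave and nondecreasing on $[0,\infty)$. One should think of $J$ as the prediction of the best hypothesis, which the noise has hidden from the learner.

**Theorem 2 (Minimax clean error).** *Let $\mathcal W$ be any noise model, and let $\varepsilon,\delta\in(0,1)$.*

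*(a) There is a constant $C=C(\mathcal W,\varepsilon,\delta)$ with the following property. For every finite $\mathcal H$, some learner satisfies*

$$\mathbb E\operatorname{err}(\hat f)\le\Psi(\varepsilon)+\delta+\frac{C\ln|\mathcal H|}{n}$$

*for all $\mathcal D$ with $\mathrm{OPT}\le\varepsilon$ and all noise obeying $\mathcal W$.*

*(b) There is a finite class $\mathcal H$ such that, for every $n$ and every learner, some separable $\mathcal D$ with $\mathrm{OPT}\le\varepsilon$ and some noise obeying $\mathcal W$ give $\mathbb E\operatorname{err}(\hat f)\ge\Psi(\varepsilon)-\delta$.*

We now evaluate $\Psi$ when clean labels dominate. Let $\Lambda$ be the piecewise linear function through the $k$ points

$$\Big(\frac{m-1}{\kappa+m-1},\ \frac{m-1}{m}\Big),\qquad m=1,\dots,k,$$

continued as a constant after the last one. These points lie on the concave curve $\kappa\varepsilon/(1+(\kappa-1)\varepsilon)$, so $\Lambda$ is concave. Its first segment has slope $\rho$.

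**Theorem 3 (Clean-labels-dominant models).** *Suppose that $\mathcal W$ is contained in $\mathcal N(h,\bar h)$ and that each $W_y$ contains $s_y(h)$ and $s_y(\bar h)$. Then*

$$\Lambda(\varepsilon)\le\Psi(\varepsilon)\le\min\{\rho\varepsilon,\ \Lambda(\varepsilon)+\varepsilon\}.$$

*In particular, $\Psi(\varepsilon)=\rho\varepsilon$ for $\varepsilon\le1/(1+\kappa)$.*

By Theorem 2, $\rho$ is therefore the optimal factor: no learner can guarantee $K\cdot\mathrm{OPT}+o(1)$ with $K<\rho$.

**Corollary 2.** *For noise of clean level $c$ on $k$ classes, the optimal factor is $1+\frac{k}{2(c-1)}$. The factor of MAE minimization is $1+\frac{k}{c-1}$.*

The next theorem explains why earlier approaches stop at $\kappa$.

**Theorem 4 (Barrier).** *Under $\mathcal N(h,\bar h)$, every minimizer of the noisy MAE risk over $\mathcal H$ has error at most $\kappa\,\mathrm{OPT}$. If $1\le K<\kappa$, then:*

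*(a) There are a finite class $\mathcal H$ and $\delta>0$ such that, for every $n$, every learner with output in $\operatorname{conv}\mathcal H$ has $\mathbb E\operatorname{err}(\hat f)\ge K\,\mathrm{OPT}+\delta$ on some separable instance.*

*(b) There is a separable instance with convex $\mathcal H$ on which every completely asymmetric loss has a unique noisy minimizer. This minimizer is one-hot and has error greater than $K\,\mathrm{OPT}$.*

### 3.3. An Optimal Asymmetric Loss

By Theorem 4, we should tune the loss to the noise model and then post-process its minimizer. Put

$$\theta=\frac{\kappa-1}{2},\qquad \alpha=h\min\{1,\theta\},\qquad \beta=\min\{1,1/\theta\},$$

with $\beta=1$ when $\theta=0$. Define

$$L_\alpha(u,i)=1-u_i-\frac\alpha2\big(1-\|u\|_2^2\big).$$

This loss is convex and normalized. It is asymmetric on $\mathcal N(h,\bar h)$, because $\alpha\le h$ gives

$$\sum_iw_i\big[L_\alpha(u,i)-L_\alpha(e_y,i)\big]\ge h(1-u_y)-\frac h2(1-u_y^2)=\frac h2(1-u_y)^2 .$$

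For $\alpha>0$, it is an affine rescaling of the asymmetric mean square error $\|\alpha^{-1}e_i-u\|_2^2$ of Wang et al. (2025). Our contribution is the choice of $\alpha$, the post-processing and the guarantee.

For $f\in\mathcal H$ and a step size $\zeta\in(0,1]$, define the *residual layer*

$$(\Phi_fg)(x)=\sum_jf(x)_j\,\Pi\big((1-\beta\zeta)g(x)+\zeta e_j\big).$$

When $\kappa\le3$, it is simply $(1-\zeta)g+\zeta f$.

**Theorem 5 (Optimal noise tolerance).** *Let $k$, $\mathcal D$ and $\mathcal H$ be arbitrary, and let the noise obey $\mathcal N(h,\bar h)$.*

*(a) If $\kappa\le3$ and $g$ minimizes $R^\eta_{L_\alpha}$ over a convex class containing $\mathcal H$, then*

$$\operatorname{err}\big(\Pi(\rho g)\big)\le\frac{1+\kappa}{2}\,\mathrm{OPT}.$$

*(b) For every $\kappa$, if $g:\mathcal X\to\mathcal C$ satisfies $R^\eta_{L_\alpha}(\Phi_fg)\ge R^\eta_{L_\alpha}(g)-h\zeta^2$ for all $f\in\mathcal H$, then*

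$$\operatorname{err}\big(\Pi(\beta\rho g)\big)\le\frac{1+\kappa}{2}\,\mathrm{OPT}+3\zeta .$$

Since $0\le L_\alpha\le1$, greedily appending layers reaches the condition in (b) after at most $1/(h\zeta^2)$ layers, from any starting function. The condition also holds for any stack of layers that minimizes the noisy risk plus $h\zeta^2$ times its depth. When $\kappa=1$, part (a) reduces to the exact tolerance of MAE under symmetric noise.

The gradient of $L_\alpha$ also yields an explicit learner for finite samples.

**Theorem 6 (Finite samples).** *Let $\mathcal H$ be finite and $\gamma\in(0,1]$. There is a one-pass learner, depending only on $\mathcal H,h,\bar h,\gamma$, such that for all $\mathcal D$ and all noise obeying $\mathcal N(h,\bar h)$,*

$$\mathbb E\operatorname{err}(\hat f)\le(1+2\gamma)\,\frac{1+\kappa}{2}\,\mathrm{OPT}+\frac{9\ln|\mathcal H|}{\gamma h^2n}.$$

**Remark.** The choice $\gamma=n^{-1/2}$ gives the optimal factor in the limit. A constant $\gamma$ gives the rate $O(\ln|\mathcal H|/(h^2n))$ under the perfect-fit assumption. An infinite class with a finite $\delta$-net in the supremum norm can be replaced by that net, which raises OPT by at most $\delta$.

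## 4. Numerical Comparison

We report no training experiments. The table evaluates the proved factors for $k=10$ and uniform flips at an instance-dependent rate $\eta_x$.

| Range of $\eta_x$ | Ghosh et al. (2017) | $\kappa$ (MAE) | Optimal factor $\rho$ | $\alpha$ |
|---|---|---|---|---|
| $[0,\,0.4]$ | 1.8 | 1.8 | **1.4** | 2/9 |
| $[0,\,0.6]$ | 3 | 3 | **2** | 1/3 |
| $[0,\,0.8]$ | 9 | 9 | **5** | 1/9 |
| $[0.7,\,0.8]$ | 9 | 2 | **1.5** | 1/18 |

Our factor in the third row holds for all noise of clean level $9/4$, uniform or not. With OPT close to $0.1$ in that row, a completely asymmetric loss can have error close to $0.9$, while Theorem 5 guarantees about $0.5$.

The later segments of the tolerance curve matter when there are many classes. For $k=100$, $c=2$ and $\varepsilon=3/104$, even the optimal linear bound $\rho\varepsilon$ exceeds one. Theorems 2 and 3 place the minimax error between $0.75$ and $0.78$.

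## 5. Conclusion

We have extended the noise tolerance of asymmetric losses to arbitrary hypothesis classes, characterized the best possible guarantee for every convex noise model, and attained the optimal factor with a convex asymmetric loss. The method uses bounds on the margin and randomized predictions. Two questions remain open. One is a closed form for $\Psi$ beyond its first segment. The other is whether a single loss minimized over $\operatorname{conv}\mathcal H$, followed by a fixed map, can attain $\rho$ for every $\kappa>3$.

# Supplementary Materials

## A. Exact Asymmetry Ratio

**Proof of Theorem 1.** The upper bound extends the comparison argument of Ghosh et al. (2017). Put

$$\Delta_w(u)=\sum_iw_i[L(u,i)-L(e_y,i)]=w_yL(u,y)-\sum_{i\ne y}w_i(1-L(u,i)).$$

The difference $R_L^\eta(f)-\mathbb E\Delta_w(f(x))$ does not depend on $f$.

Suppose $c\,r_k>1$, and let $K$ be the stated factor. Since $w_i\le w_y/c$ for $i\ne y$, we have $w_y\ge c/(c+k-1)$. Hence

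$$L(u,y)\ge\Delta_w(u)\ge w_y\Big(1-\frac1{c\,r_k}\Big)L(u,y)\ge\frac{L(u,y)}K .$$

For every $f'\in\mathcal H$, it follows that

$$R_L(f)/K\le\mathbb E\Delta_w(f(x))\le\mathbb E\Delta_w(f'(x))+\xi\le R_L(f')+\xi .$$

For the converses, choose $(u,y)$ whose quotient $r'$ in Definition 1 is close to $r_k$. Take $w_y=c/(c+k-1)$ and $w_i=1/(c+k-1)$ for $i\ne y$. Then

$$\Delta_w(u)=\nu L(u,y),\qquad \nu=\frac{c-1/r'}{c+k-1}.$$

If $c\,r_k<1$, we can make $\nu<0$. On a one-point domain with label $y$ and $\mathcal H=\{e_y,u\}$, the noisy minimizer is then $u$, although $e_y$ fits perfectly.

If $c\,r_k\ge1$, take two points with label $y$ and positive masses $p_1,p_2$. Give the first the noise $w$ and leave the second clean. Let $\mathcal H$ consist of $f_1=(u,e_y)$ and $f_2=(e_y,u)$. Whenever $\nu p_1<p_2$, the unique noisy minimizer is $f_1$, and $R_L(f_1)/R_L(f_2)=p_1/p_2$. As $r'\to r_k$, this ratio can be made to approach $K$ if $c\,r_k>1$, and infinity if $c\,r_k=1$. ∎

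**Proof of Corollary 1.** Restricting $u$ to an edge at $e_y$ gives $r_k\le r_u$.

Next, move the masses $u_i$, $i\ne y$, onto coordinate $y$ one at a time. By the definition of $r(\ell)$, moving $u_i$ lowers the loss at label $y$ by at least $r(\ell)(1-\ell(u_i))$. These decreases sum to $\ell(u_y)$, so $r\le r_k$.

For convex differentiable $\ell$, the mean value theorem gives $r\ge\ell'(1)/\ell'(0)$. Letting $t\to0$ in the definition of $r_u$ gives $r_u\le\ell'(1)/\ell'(0)$. ∎

## B. Auxiliary Lemmas

Put $\mu=\min\{1,\theta\}$ and $\sigma(u)=\Pi(\beta\rho u)$. Since $\beta=1$ or $\mu=1$,

$$\alpha=\mu h,\qquad \beta\theta=\mu,\qquad \mu(1-\beta)=1-\beta,\qquad \beta\rho=\beta+\mu=1+\beta\mu.\tag{2}$$

The vector $w-\alpha u$ is the negative gradient of the conditional noisy risk of $L_\alpha$. The first lemma bounds the clean error in terms of it. Its first step is a randomized decoding bound in the spirit of van der Hoeven (2020) and Sakaue et al. (2024).

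**Lemma 1.** *Let $w$ have the form (1). Let $j\in[k]$ and $u,p\in\mathcal C$ with $p_j=\max_ip_i$, and put $d=e_j-\beta u-(1-\beta)p$. Then*

$$1-\sigma(u)_y\le\rho\,\mathbb I(j\ne y)+\frac{\langle w-\alpha u,d\rangle}{h}+(1-\beta)\big(p_j-\langle p,u\rangle\big).$$

*Proof.* Write $s=\beta\mu\in[0,1]$ and $\sigma(u)_i=((1+s)u_i-\tau)_+$. Let $T$ be the support of $\sigma(u)$, and let $P=\sum_{i\in T}u_i$. By the Cauchy–Schwarz inequality,

$$|T|\tau=(1+s)P-1=sP^2-(1-P)(1-sP)\le s|T|\,\|u\|_2^2 .$$

Therefore

$$1-\sigma(u)_y\le1-(\beta+\mu)u_y+s\|u\|_2^2.\tag{3}$$

Let $S$ be the sum of the last two terms in the claim. By (1) and $\langle\mathbf 1,d\rangle=0$, we have $\langle w,d\rangle/h=d_y+2\theta\langle v,d\rangle$. Expanding with (2) gives

$$S=\mathbb I(j=y)-\beta u_y-\mu u_j+s\|u\|_2^2+(1-\beta)(p_j-p_y)+2\theta\langle v,d\rangle .$$

Subtract this from (3) and use $p_j\ge p_y$:

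$$1-\sigma(u)_y-S\le\mathbb I(j\ne y)+\mu(u_j-u_y)-2\theta\langle v,d\rangle.\tag{4}$$

If $j=y$, then $d$ is $e_y$ minus a probability vector. Since $v_y$ is maximal, $\langle v,d\rangle\ge0$, and the right side of (4) is at most $0$.

If $j\ne y$, note that $d_j\ge0$, that $v_i\le\frac12$ for $i\ne y$, and that $p_i\le\frac12$ for $i\ne j$. Thus

$$
\begin{aligned}
-\langle v,d\rangle&\le\beta\sum_{i\ne j}v_iu_i+(1-\beta)\sum_{i\ne j}v_ip_i\\
&\le\beta\Big(u_y+\frac{1-u_y-u_j}{2}\Big)+\frac{1-\beta}{2}=\frac{1+\beta(u_y-u_j)}{2}.
\end{aligned}
$$

Since $\beta\theta=\mu$, the right side of (4) is at most $1+\theta=\rho$. ∎

**Lemma 2.** *Let $g\in\mathcal C$ and $u=\Pi(g/\beta)$. There are vectors $d^j\in e_j-\mathcal C$, $j\in[k]$, with $\sum_jg_jd^j=0$, such that for all $j$, $y$ and all $w$ of the form (1),*

$$1-\Pi(\rho g)_y\le\rho\,\mathbb I(j\ne y)+\langle w-\alpha u,d^j\rangle/h.$$

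*Proof.* For $a\ge1$, the threshold in $\Pi(a\Pi(z))$ is nonnegative, so $\Pi(a\Pi(z))=\Pi(az)$. Hence $\sigma(u)=\Pi(\rho g)$. If $\beta=1$, take $d^j=e_j-g$ and apply Lemma 1.

If $\beta<1$, then $\beta u_i=(g_i-\tau)_+$ with $\tau>0$ and $\sum_i\min\{g_i,\tau\}=1-\beta$. For $z\in(0,\tau]$, let $A_z=\{i:g_i\ge z\}$. This set contains the support of $u$. Let $U_z\in\mathcal C$ be uniform on $A_z$.

Draw $Z\in(0,\tau]$ with density $|A_z|/(1-\beta)$, and then draw $J$ from $\beta u+(1-\beta)U_Z$. Since $(1-\beta)\mathbb E(U_Z)_i=\min\{g_i,\tau\}$, the law of $J$ is $g$. Moreover, $J\in A_Z$.

Put $p^j=\mathbb E[U_Z\mid J=j]$ if $g_j>0$, and $p^j=\mathbf 1/k$ otherwise. In both cases $p^j$ attains its maximum at $j$ and throughout the support of $u$. Hence $p^j_j=\langle p^j,u\rangle$, and Lemma 1 gives the inequality for $d^j=e_j-\beta u-(1-\beta)p^j$. Finally,

$$\sum_jg_jd^j=g-\beta u-(1-\beta)\mathbb EU_Z=0.\qquad∎$$

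The next lemma uses the Prod update of Cesa-Bianchi et al. (2007).

**Lemma 3.** *Let $\lambda>0$, $a\ge0$ and $b\in\mathbb R$. Suppose that each $g\in\mathcal C$ is measurably assigned a vector $t(g)\in\mathcal C$ and a matrix $G(g)$ with $|\lambda G_{ji}|\le\frac12$. Suppose that for all $y$ and $w\in W_y$,*

$$\sum_{j,i}g_jw_iG_{ji}\le0,\qquad 1-t_y\le a\,\mathbb I(j\ne y)+b+\sum_iw_i(G_{ji}-\lambda G_{ji}^2)\quad\text{for all }j.$$

*Then for every finite $\mathcal H$, some learner has $\mathbb E\operatorname{err}(\hat f)\le a\,\mathrm{OPT}+b+\ln|\mathcal H|/(\lambda n)$ for all $\mathcal D$ and all noise obeying $\mathcal W$.*

*Proof.* Start with weights $\pi_1(f)=1$. In round $s$, let $g_s$ be the $\pi_s$-weighted average of the members of $\mathcal H$, and set

$$Z_s(f)=\sum_jf(x_s)_j\,G(g_s(x_s))_{j\tilde y_s},\qquad \pi_{s+1}(f)=\pi_s(f)\big(1+\lambda Z_s(f)\big).$$

Output $\hat f=\frac1n\sum_{s\le n}t\circ g_s$.

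By the first hypothesis, $\sum_f\pi_s(f)$ is a supermartingale. Jensen's inequality then gives $\mathbb E\ln\pi_{n+1}(f)\le\ln|\mathcal H|$ for each $f$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\sum_s\mathbb E[Z_s(f)-\lambda Z_s(f)^2]\le\ln|\mathcal H|/\lambda .$$

Now average the second hypothesis over $j\sim f(x_s)$, and use the concavity of $z-\lambda z^2$. As $g_s$ is independent of the $s$-th example,

$$\mathbb E\operatorname{err}(t\circ g_s)\le a\operatorname{err}(f)+b+\mathbb E[Z_s(f)-\lambda Z_s(f)^2].$$

Averaging over $s$ and choosing the best $f$ proves the claim. ∎

Our lower bounds share one construction. Let $\mathcal Z$ be a finite set and $\omega$ a random index with finitely many values. Let $P_\omega$ be laws of $(z,y,\tilde y)$ that all have the same $(z,\tilde y)$-marginal.

Draw $\omega$. For each $(z,m)\in\mathcal Z\times[M]$, independently draw a fixed label from $P_\omega(y\mid z)$. This defines a random separable instance on $\mathcal Z\times\mathbb N$, in which $z$ has its common marginal, $m$ is independent and uniform on $[M]$, and the noise is $P_\omega(\tilde y\mid z,y)$.

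**Lemma 4.** *Averaged over this random instance, the expected error of any learner is at least*

$$\min_{\phi:\mathcal Z\to\mathcal C}\mathbb E_\omega\mathbb E_{P_\omega}[1-\phi(z)_y]-(n+1)^2/M.$$

*If the learner always outputs a member of a given compact class of functions of $z$, the minimum may be restricted to that class.*

*Proof.* The $n$ training points and the test point have distinct second coordinates, except with probability at most $(n+1)^2/M$. Condition on any such distinct values. Given $\omega$, the $n+1$ triples $(z,y,\tilde y)$ are then independent with law $P_\omega$. The observed sample has the same law for all $\omega$, so it is independent of $\omega$ and the test triple. At the fixed second coordinate of the test point, the learner's output is thus a function $\phi$ of $z$ chosen independently of the test triple. ∎

## C. Proofs of Theorems and Corollaries

### C.1. Tolerance Curve

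**Proof of Theorem 2(a).** We repeatedly use the minimax theorem for biaffine functions on compact convex subsets of Euclidean spaces. Step 1 follows the minimax approach of Bousquet et al. (2019) to density estimation, and Step 3 is an approachability argument (Blackwell, 1956).

By concavity and monotonicity, there are $a\ge0$ and $b$ such that $\Psi(p)\le ap+b$ for all $p\ge0$, with equality at $p=\varepsilon$. Let $\mathcal Q$ be the compact convex set of laws $Q$ of $(Y,\tilde Y)$ obeying $\mathcal W$. Write $\tilde Q$ for the marginal of $\tilde Y$, and let $\mathcal M=\{\tilde Q:Q\in\mathcal Q\}$. Put

$$F_j(t,Q)=\mathbb E_Q[1-t_Y-a\,\mathbb I(Y\ne j)-b].$$

*Step 1.* Fix $m\in\mathcal M$. The laws of masking triples with $\tilde Y\sim m$ form a compact convex set, because independence is a linear constraint once $m$ is fixed. By the definition of $\Psi$, each of them satisfies

$$\min_{t\in\mathcal C}\mathbb E[1-t_Y-a\,\mathbb I(Y\ne J)-b]\le0 .$$

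By the minimax theorem, a single $t$ works for all of them. Taking $J$ constant shows that $F_j(t,Q)\le0$ for all $j$ and all $Q\in\mathcal Q$ with $\tilde Q=m$.

*Step 2.* By compactness, for sufficiently large $B$,

$$\max_{Q\in\mathcal Q}\big[F_j(t,Q)-B\|\tilde Q-m\|_1\big]\le\delta .$$

The minimax theorem gives $z_j\in[-B,B]^k$ with $F_j(t,Q)\le\delta+\langle z_j,\tilde Q-m\rangle$ for all $Q\in\mathcal Q$. Let $G$ have rows $G_j=z_j-\langle z_j,m\rangle\mathbf 1$. Then $\langle G_j,m\rangle=0$, and

$$1-t_y\le a\,\mathbb I(j\ne y)+b+\delta+\langle G_j,w\rangle\qquad\text{for all }j,\ y,\ w\in W_y.\tag{5}$$

*Step 3.* The open sets $\{m':\max_j\langle G_j,m'\rangle<\delta\}$ obtained in this way cover $\mathcal M$. Choose a finite subcover, and let $\mathcal G$ be the convex hull of the corresponding pairs $(t,G)$. The set $\mathcal G$ is compact, and (5) holds throughout it.

For each $g\in\mathcal C$, the minimax theorem gives $(t,G)\in\mathcal G$ with

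$$\max_{m\in\mathcal M}\sum_jg_j\langle G_j,m\rangle<\delta .$$

The same pair works in a neighborhood of $g$. By compactness, the assignment can therefore be chosen measurable.

Subtract $\delta$ from every entry of $G$. Then choose $\lambda>0$ so small that $|\lambda G_{ji}|\le\frac12$ and $\lambda G_{ji}^2\le\delta$ always. Since $W_y\subseteq\mathcal M$, Lemma 3 applies with $b+3\delta$ in place of $b$. If $\mathrm{OPT}\le\varepsilon$, it gives error at most $\Psi(\varepsilon)+3\delta+\ln|\mathcal H|/(\lambda n)$. Replacing $\delta$ by $\delta/3$ completes the proof. ∎

**Proof of Theorem 2(b).** By concavity, there is $\varepsilon'<\varepsilon$ with $\Psi(\varepsilon')\ge\Psi(\varepsilon)-\delta/2$. By Carathéodory's theorem, there are three masking triples and weights $q_1,q_2,q_3$ whose average profile is $(p,\Psi(\varepsilon'))$ with $p\le\varepsilon'$.

Let $\mathcal Z=[3]\times[S]$. Give the region $z=(l,s)$ mass $q_l/S$, and attach to it an independent copy of the $l$-th triple. Let $\omega=(J_z)_z$. Under $P_\omega$, the pair $(y,\tilde y)$ in region $z$ follows the attached triple conditioned on $J=\omega_z$. The masking property makes the $(z,\tilde y)$-marginal the same for all $\omega$.

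Let $\mathcal H$ consist of all one-hot functions of $z$. In the random instance of Lemma 4, the error of the hypothesis $z\mapsto e_{\omega_z}$ is a sum of independent contributions from the regions. It has mean $p$ and variance at most $1/S$. By Chebyshev's inequality, $\Pr(\mathrm{OPT}>\varepsilon)\le\delta/4$ for large $S$, uniformly in $M$.

For large $M$, Lemma 4 bounds the average error of the learner from below by $\Psi(\varepsilon')-\delta/4$. Instances with $\mathrm{OPT}>\varepsilon$ contribute at most $\delta/4$ to this average. Hence some instance with $\mathrm{OPT}\le\varepsilon$ has expected error at least $\Psi(\varepsilon)-\delta$. ∎

**Proof of Theorem 3.** For the lower bound, fix $m\in[k]$ and let $J$ be uniform on $[m]$. Let $Y$ equal $J$ with probability $\kappa/(\kappa+m-1)$, and each other element of $[m]$ with probability $1/(\kappa+m-1)$. Use the noise $s_Y(h)$ when $Y=J$, and $s_Y(\bar h)$ otherwise.

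Given $J$, the law of $\tilde Y$ is $\frac{\bar h}{\kappa+m-1}\sum_{i\le m}e_i$ plus a fixed multiple of $\mathbf 1$. So this is a masking triple. Since $Y$ is uniform on $[m]$, its profile is the $m$-th vertex of $\Lambda$. Hence $\Psi\ge\Lambda$.

Both upper bounds are concave and nondecreasing, so it suffices to check them on a single masking triple. Let $g$ be the law of $J$, and let $\varepsilon=\Pr(Y\ne J)$.

Apply Lemma 2 at $(j,y)=(J,Y)$ and take expectations. The term $\mathbb E\langle e_{\tilde Y}-\alpha u,d^J\rangle$ vanishes, because $\tilde Y$ is independent of $J$ and $\mathbb Ed^J=0$. Thus

$$1-\max_i\Pr(Y=i)\le\mathbb E[1-\Pi(\rho g)_Y]\le\rho\varepsilon .$$

For the other bound, relabel the classes so that $g_1\ge\dots\ge g_k$, and put $g_{k+1}=0$. Introduce $N\in[k]$, conditionally independent of $(Y,\tilde Y)$ given $J$, with

$$\Pr(N=m,\ J=j)=(g_m-g_{m+1})\,\mathbb I(j\le m).$$

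Given $N=m$, the variable $J$ is uniform on $[m]$ and independent of $\tilde Y$. So $d=e_J-\frac1m\sum_{i\le m}e_i$ satisfies $\mathbb E[d_{\tilde Y}\mid N=m]=0$.

If $Y=J$, then $\langle w,d\rangle\ge h(m-1)/m$. In all cases, (1) and $d_i\ge-1/m$ give $\langle w,d\rangle\ge-\bar h/m$. With $\varepsilon_m=\Pr(Y\ne J\mid N=m)$, we obtain

$$(1-\varepsilon_m)(m-1)\le\kappa\varepsilon_m .$$

This means $\varepsilon_m\ge\frac{m-1}{\kappa+m-1}$, and hence $1-1/m\le\Lambda(\varepsilon_m)$. By Jensen's inequality,

$$\Pr(Y\ne1)\le\Pr(J\ne1)+\varepsilon=\mathbb E[1-1/N]+\varepsilon\le\Lambda(\varepsilon)+\varepsilon.\qquad∎$$

**Proof of Corollary 2.** At clean level $c$, we have $w_y-w_i\ge(1-1/c)w_y\ge h$ for $h=(c-1)/(c+k-1)$. Both $s_y(h)$ and $s_y(1)$ have clean level $c$. Theorem 3 therefore applies with $\kappa=1+k/(c-1)$. The claim about MAE is Theorem 1 with $r_k=1$. ∎

**Proof of Theorem 4.** By (1), $\langle w,e_y-u\rangle$ lies between $h(1-u_y)$ and $\bar h(1-u_y)$. The comparison used for Theorem 1 gives the factor $\kappa$ for MAE.

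(a) Let $z$ and $\omega$ be uniform on $[N]$. Let $\mathcal H=\{f_1,\dots,f_N\}$, where $f_l(z)=e_2$ if $z=l$ and $f_l(z)=e_1$ otherwise. Put $q=2/(1+\kappa)$. For $y\in\{1,2\}$, let $w^y$ be given by (1) with $v=(e_1+e_2)/2$. Define $P_\omega$ as follows.

- If $z\ne\omega$, the label is $1$ and the noise is $w^1$.
- If $z=\omega$, then with probability $q$ the label is $1$ and the noise is $s_1(\bar h)$. Otherwise the label is $2$ and the noise is $w^2$.

The vectors $q\,s_1(\bar h)+(1-q)w^2$ and $w^1$ agree outside the first two coordinates. In both, the first coordinate exceeds the second by $q\bar h-(1-q)h=h$. They are therefore equal, and Lemma 4 applies.

Under $P_\omega$, the hypothesis $f_\omega$ has error $q/N$, and every other $f_l$ has error $(2-q)/N=\kappa q/N$. So the average of OPT is at most $q/N$. The average error of the learner is at least

$$(1-1/N)\,\kappa q/N-(n+1)^2/M.$$

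Choose $N$ with $(1-1/N)\kappa>K$, put $\delta=\big((1-1/N)\kappa-K\big)q/(2N)$, and take $M$ large.

(b) Let $\mathcal H$ consist of all constant maps. Take two points with labels $1$ and $2$, masses $1-q$ and $q$, and noise $s_1(h)$ and $s_2(\bar h)$, where $1/(1+\kappa)<q<1/2$. Since $q\bar h>(1-q)h$, class $2$ is the unique most frequent noisy label. Every completely asymmetric loss therefore selects $e_2$. Its error is $1-q$, while $\mathrm{OPT}=q$. The ratio tends to $\kappa$ as $q\downarrow1/(1+\kappa)$. ∎

### C.2. The Optimal Loss

**Proof of Theorem 5.** (a) Here $\beta=1$. Fix $f\in\mathcal H$. Apply Lemma 1 with $u=g(x)$, average over $j\sim f(x)$, and take expectations:

$$\operatorname{err}(\Pi(\rho g))\le\rho\operatorname{err}(f)+\frac1h\,\mathbb E\langle w-\alpha g(x),\,f(x)-g(x)\rangle .$$

The last expectation is minus the derivative of $R^\eta_{L_\alpha}$ at $g$ in the feasible direction $f-g$. Since $g$ is a minimizer, it is at most zero.

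(b) The layers are projected additive updates, as used in agnostic boosting (Feldman, 2010). Fix $u\in\mathcal C$ and $j$. Put $z=(1-\beta\zeta)u+\zeta e_j$, and write $\Pi(z)=u+\zeta d^j$. We claim that

$$1-\sigma(u)_y\le\rho\,\mathbb I(j\ne y)+\langle w-\alpha u,d^j\rangle/h+\zeta.\tag{6}$$

If $\beta=1$, then $d^j=e_j-u$, and (6) follows from Lemma 1.

If $\beta<1$, then $z\ge0$ has total mass $1+\zeta(1-\beta)$, so its projection threshold $\tau$ is positive. The numbers

$$p_i=\frac{\min\{z_i,\tau\}}{\zeta(1-\beta)}$$

form a probability vector, and $d^j=e_j-\beta u-(1-\beta)p$. Some coordinate of $z$ exceeds $\tau$, so $\tau\le\zeta(1-\beta)\le z_j$. Thus $p$ is maximal at $j$ and throughout the support of $\Pi(z)$. Consequently,

$$p_j-\langle p,u\rangle=\langle p,\Pi(z)-u\rangle=\zeta\langle p,d^j\rangle\le\zeta,$$

and Lemma 1 again gives (6).

Now fix $f\in\mathcal H$, take $u=g(x)$, and put $\bar d=\sum_jf(x)_jd^j$. Then $\Phi_fg=g+\zeta\bar d$. Also $\|\bar d\|_2^2\le2$, because $\bar d$ is a difference of probability vectors. The loss is quadratic, so the hypothesis gives

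$$h\zeta^2\ge R^\eta_{L_\alpha}(g)-R^\eta_{L_\alpha}(\Phi_fg)\ge\zeta\,\mathbb E\langle w-\alpha u,\bar d\rangle-\alpha\zeta^2 .$$

Since $\alpha\le h$, we get $\mathbb E\langle w-\alpha u,\bar d\rangle\le2h\zeta$. Averaging (6) yields $\operatorname{err}(\sigma\circ g)\le\rho\operatorname{err}(f)+3\zeta$. Take the infimum over $f$. ∎

**Proof of Theorem 6.** For $g\in\mathcal C$, take $u$ and $d^j$ from Lemma 2, and set

$$t(g)=\Pi(\rho g),\qquad G_{ji}=\frac{\langle(1+\gamma)e_i-\alpha u,\ d^j\rangle}{h},\qquad \lambda=\frac{\gamma h^2}{9}.$$

The first hypothesis of Lemma 3 holds because $\sum_jg_jd^j=0$.

Put $D=d^j_j\in[0,1]$. The other coordinates of $d^j$ are nonpositive and sum to $-D$. Hence $|G_{ji}|\le3D/h$, which gives $|\lambda G_{ji}|\le\frac13$ and $\lambda G_{ji}^2\le\gamma D$. It follows that

$$\sum_iw_i(G_{ji}-\lambda G_{ji}^2)\ge\frac{\langle w-\alpha u,d^j\rangle}{h}+\gamma\Big(\frac{\langle w,d^j\rangle}{h}-D\Big).$$

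If $j=y$, the margin condition gives $\langle w,d^j\rangle\ge hD$, so the last term is nonnegative. If $j\ne y$, then (1) gives $\langle w,d^j\rangle\ge-\bar h$, so the last term is at least $-\gamma(\kappa+1)=-2\gamma\rho$.

Together with Lemma 2, this is the second hypothesis of Lemma 3 with $a=(1+2\gamma)\rho$ and $b=0$. The conclusion of Lemma 3 is the stated bound. ∎
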